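# A Short Proof of Strong Set-Consistency for kth Nearest Neighbour Clustering

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wong and Lane (1981) stated that their kth nearest neighbour clustering procedure is strongly set-consistent for high-density clusters. Their argument quotes a uniform consistency theorem for the density estimate and then identifies the sample tree with the tree of that estimate, although the two trees can differ. In this paper, a short and self-contained proof is given for the procedure as it was defined. It is assumed that the density on $R^p$ is uniformly continuous with compact upper level sets at positive levels, and that $k/N\to0$ and $k/\log N\to\infty$. The only probability estimate used is a binomial tail bound. A population cluster is shown to stay in one piece by labelling each of its points with the sample cluster of the nearest observation.

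Keywords: HIGH-DENSITY CLUSTERS; kTH NEAREST NEIGHBOUR CLUSTERING; SINGLE LINKAGE; SET-CONSISTENCY.

## 1. INTRODUCTION

### 1.1 Shortcomings of the Available Arguments

The procedure of Wong and Lane (1981, 1983) applies single linkage to a distance built from kth nearest neighbour radii. The consistency argument in their 1981 paper rests on the theorem of Devroye and Wagner (1977) that the kth nearest neighbour density estimate $f_N$ converges uniformly, and on the assertion that the procedure computes the high-density clusters of $f_N$. Chaudhuri, Dasgupta, Kpotufe and von Luxburg (2014, Section 2.3) point out that the procedure only tries to approximate those clusters, and that it was not shown to inherit their consistency. A five-point sample on which the two trees differ is given in Section 4.

Complete proofs are available for related procedures. Chaudhuri and Dasgupta (2010) treat a robust form of single linkage. The closest results concern trees formed by deleting observations from the kth nearest neighbour graph. Kpotufe and von Luxburg (2011) analyse such a tree for Hölder continuous densities and a restricted range of $k$, and Chaudhuri et al. (2014) do so with the neighbour radii enlarged by a factor of at least $\sqrt2$. Both analyses use Vapnik–Chervonenkis inequalities, construct chains of observations along paths in a cluster, and place a low-density separating set between clusters. They also yield finite-sample bounds, which are not sought here.

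### 1.2 The Consistency Criterion

Let $x_1,x_2,\ldots$ be independent observations from a density $f$ on $R^p$, and write
$$X_N=\{x_1,\ldots,x_N\},\qquad L(\alpha)=\{x\mid f(x)\ge\alpha\}.$$
Following Hartigan (1975), a *high-density cluster* at level $\alpha>0$ is a connected component of $L(\alpha)$. Let $T_N$ be a tree of clusters on $X_N$. It is *strongly set-consistent* if, for any disjoint high-density clusters $A$ and $B$, with probability 1 the sets $A\cap X_N$ and $B\cap X_N$ lie in disjoint members of $T_N$ for all large $N$ (see also Hartigan, 1981).

Throughout the paper, $f$ is uniformly continuous, $L(\alpha)$ is compact for every $\alpha>0$, and the integers $k=k(N)$ satisfy, as $N\to\infty$,

(a) $k/N\to0$, and

(b) $k/\log N\to\infty$.

### 1.3 Development of the Proof

The proof compares the distances $d_1$ and $d_k$ from an arbitrary point of $R^p$ to its first and kth nearest observations. Both are Lipschitz functions, so they can be controlled by counting observations in $O(N)$ fixed spheres (Section 2.1). Wherever $d_k\ge3d_1$, two observations that tie for nearest are necessarily neighbours, and this alone holds a connected set together (Section 2.2). The theorem follows in Section 3. No empirical process theory, chain along a path, or separating set is needed, and the theorem of Devroye and Wagner is not invoked.

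Several ingredients have been used before. The division into connection and separation, at a height chosen from the population level, follows Chaudhuri and Dasgupta (2010). Finite nets are used to control counts in spheres by Balakrishnan et al. (2013) and Zhao and Lai (2020). Lemma 2 replaces the covering arguments of Brito et al. (1997) and Maier, Hein and von Luxburg (2009) by the familiar connectedness of adjacent Voronoi cells (see, for example, Hu, Green and Tibshirani, 2022). The first step of Section 3 is standard topology; compare Chaudhuri and Dasgupta (2010, Lemma 14).

## 2. THE TWO STAGES OF THE PROCEDURE

### 2.1 The Density Estimation Stage

For $x\in R^p$, let $d_j(x)$ be the radius of the smallest closed sphere centred at $x$ that contains at least $j$ of the $N$ observations. Here "sphere" means a solid ball, and an observation at $x$ itself is counted. (For the procedure, not counting it amounts to replacing $k$ by $k+1$, which preserves (a) and (b).) The sphere of radius $d_j(x)+|x-y|$ about $y$ contains the sphere of radius $d_j(x)$ about $x$, and hence
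$$|d_j(x)-d_j(y)|\le|x-y|. \tag{2.1}$$

Let $v$ be the volume of the unit sphere. The density estimate is $f_N(x)=k/(Nv\,d_k(x)^p)$, but it is easier to work with radii. Put
$$r(\alpha)=\left(\frac{k}{Nv\alpha}\right)^{1/p},\qquad \rho(x)=r(f(x)).$$
By (a), $r(\alpha)\to0$ for each $\alpha>0$.

**Lemma 1:** For each $\alpha>0$, with probability 1,
$$d_1/\rho\to0\quad\text{and}\quad d_k/\rho\to1\quad\text{uniformly on }L(\alpha).$$

**Proof:** Fix $0<\epsilon<1$ and put $h=r(\max f)$, so that $h\le\rho\le r(\alpha)$ on $L(\alpha)$. Take a grid of cubes of diameter $\epsilon h$, and choose a non-random point of $L(\alpha)$ in each cube that meets $L(\alpha)$. The resulting set $Z$ has $O(h^{-p})=O(N)$ points.

For $z\in Z$ and $\theta\in\{\epsilon,\,1-\epsilon,\,1+\epsilon\}$, let $Y$ be the number of observations within distance $\theta\rho(z)$ of $z$. Then $Y$ is binomial. Since $f$ is uniformly continuous and $f(z)\ge\alpha$, its mean is $m=\theta^pk(1+o(1))$, uniformly in $z$. For $|u|\le1$,
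$$E\,e^{u(Y-m)}\le e^{m(e^u-1-u)}\le e^{mu^2}.$$
Markov's inequality with $u=\pm\epsilon/6$ gives the usual Chernoff bound: for large $N$,
$$\Pr\{|Y-m|\ge\epsilon m/3\}\le2e^{-\epsilon^2m/36}\le2e^{-ck},$$
where $c>0$ depends only on $\epsilon$ and $p$. By (b), $\sum_N Ne^{-ck}<\infty$. So by the Borel–Cantelli lemma, with probability 1, every one of these counts satisfies $|Y-m|<\epsilon m/3$ for all large $N$.

Now $(1+\epsilon/3)(1-\epsilon)^p<1<(1-\epsilon/3)(1+\epsilon)^p$. Thus, for large $N$, the three spheres about each $z$ contain respectively at least one, fewer than $k$, and more than $k$ observations. Hence
$$d_1(z)\le\epsilon\rho(z),\qquad |d_k(z)-\rho(z)|\le\epsilon\rho(z)\qquad(z\in Z).$$
Each $x\in L(\alpha)$ is within $\epsilon h\le\epsilon\rho(x)$ of some $z\in Z$, and $\rho(z)/\rho(x)\to1$ uniformly over such pairs. By (2.1), both $d_1/\rho$ and $|d_k/\rho-1|$ are at most $2\epsilon+o(1)$ uniformly on $L(\alpha)$. The lemma follows on letting $\epsilon\to0$ along a sequence. ∎

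### 2.2 The Hierarchical Clustering Stage

**Definition 1:** Observations $x$ and $y$ are *neighbours* if $|x-y|\le\max\{d_k(x),d_k(y)\}$.

**Definition 2:** For a fixed $q\ge1$, put
$$D(x,y)=\left[\tfrac12\,d_k(x)^q+\tfrac12\,d_k(y)^q\right]^{1/q}$$
if $x$ and $y$ are neighbours, and $D(x,y)=\infty$ otherwise. The sample tree $T_N$ is the single linkage tree of $D$.

Wong and Lane (1981) give two versions of their distance, and both are included. Their computational algorithm uses $q=1$. Their Definition 2, which averages volumes, is an increasing function of the case $q=p$ and therefore gives the same tree as that case.

For $0<t<\infty$, call two observations *linked at height $t$* if $D(x,y)\le t$. The classes of observations joined by chains of such links are the *clusters at height $t$*. They belong to $T_N$ however ties are broken, single observations being counted as clusters. For neighbours, $D$ lies between the two radii and is at least half the larger one. This gives the only two properties of $D$ that will be used:

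(P1) neighbours that both have $d_k\le t$ are linked at height $t$;

(P2) if $x$ and $y$ are linked at height $t$, then $|x-y|\le2t$ and at least one of them has $d_k\le t$.

The next lemma involves no probability.

**Lemma 2:** Let $S\subset R^p$ be non-empty and connected, and suppose that
$$3d_1\le d_k\quad\text{and}\quad d_1+d_k\le t\quad\text{on }S. \tag{2.2}$$
Then one cluster at height $t$ contains every observation that is nearest to some point of $S$. In particular, it contains $S\cap X_N$.

**Proof:** If $y$ is a nearest observation to $x\in S$, then (2.1) and (2.2) give
$$2d_1(x)\le d_k(y)\le t.$$
If $y'$ is another nearest observation to $x$, then $|y-y'|\le2d_1(x)\le d_k(y)$, so $y$ and $y'$ are linked by (P1). Each $x\in S$ can therefore be labelled, without ambiguity, by the cluster of its nearest observation.

The points with label $\Gamma$ form the set $\{x\in S\mid \operatorname{dist}(x,\Gamma)=d_1(x)\}$, which is closed in $S$. These finitely many closed sets partition the connected set $S$, so only one of them is non-empty. ∎

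## 3. STRONG SET-CONSISTENCY OF THE SAMPLE TREE

**Theorem:** Let $f$ be a uniformly continuous density on $R^p$, $p\ge1$, such that $L(\alpha)$ is compact for every $\alpha>0$. Let $k$ satisfy (a) and (b), and let $T_N$ be the tree of Definition 2. Then, with probability 1, the following holds for every pair $A$, $B$ of disjoint high-density clusters. For all large $N$ there exist $A_N,B_N\in T_N$ with
$$A_N\supset A\cap X_N,\qquad B_N\supset B\cap X_N,\qquad A_N\cap B_N=\emptyset.$$

**Proof:** Work on the event, of probability 1, on which the conclusion of Lemma 1 holds for $\alpha=1,\frac12,\frac13,\ldots$, and hence for every $\alpha>0$. Suppose that $A$ has the lower of the two levels, say $\lambda$. Then $A$ is a component of $L(\lambda)$ and $B\subset L(\lambda)$.

*Lowering the level.* For $0<\alpha<\lambda$, let $C_\alpha$ be the component of $L(\alpha)$ containing $A$. These compact connected sets decrease as $\alpha\uparrow\lambda$, so their intersection is connected. (Otherwise, enclose its two pieces in disjoint open sets; by compactness some $C_\alpha$ lies in their union, and it meets both.) The intersection contains $A$ and lies in $L(\lambda)$, so it equals $A$. By compactness again, $C_\alpha$ misses $B$ when $\alpha$ is near $\lambda$. Hence there is an $\epsilon$, with $0<\epsilon<\lambda/4$, such that $A$ and $B$ lie in different components $C$ and $C'$ of $L(\lambda-3\epsilon)$.

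*Choosing the height.* Put $t=r(\lambda-\epsilon)$. The ratios $r(\lambda)/t<1$ and $r(\lambda-2\epsilon)/t>1$ do not depend on $N$, and $t\to0$. By Lemma 1 and uniform continuity, for all large $N$:

(i) condition (2.2) holds on $L(\lambda)$;

(ii) if $x\in L(\lambda-4\epsilon)$ and $d_k(x)\le t$, then $f(x)>\lambda-2\epsilon$;

(iii) $|f(x)-f(y)|<\epsilon$ whenever $|x-y|\le2t$.

*Connection.* By (i), Lemma 2 applies to $A$ and to $B$. It gives clusters $A_N\supset A\cap X_N$ and $B_N\supset B\cap X_N$ at height $t$. The cluster $A_N$ contains the observation nearest to a point of $A$, and this observation is within distance $t$ of that point by (2.2). By (iii), the segment between them lies in $L(\lambda-3\epsilon)$, so $A_N$ meets $C$. Likewise $B_N$ meets $C'$.

*Separation.* Let an observation $x\in C$ be linked to $y$ at height $t$. By (P2) and (iii), both lie in $L(\lambda-4\epsilon)$. By (P2) and (ii), one of them has density greater than $\lambda-2\epsilon$. By (iii), the whole segment from $x$ to $y$ then lies in $L(\lambda-3\epsilon)$, so $y\in C$. Thus no link leaves $C$, and $A_N\subset C$. Likewise $B_N\subset C'$. Since $C$ and $C'$ are disjoint, the theorem follows. ∎

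This contains the theorem of Wong and Lane (1981, Section 3), since a finite union of compact sets is compact. Their further assumptions, that $f$ is positive and that $A$ and $B$ have connected interiors, are not needed.

## 4. A SMALL-SAMPLE EXAMPLE

The following example shows that $T_N$ cannot simply be identified with the tree of $f_N$. Take $p=1$, $q=1$, $k=2$, and the observations $0,5,6,9,13$. Their radii $d_2$ are $5,1,1,3,4$. The neighbours are exactly the consecutive pairs, with
$$D(5,6)=1,\qquad D(6,9)=2,\qquad D(0,5)=3,\qquad D(9,13)=3.5.$$
Hence $\{0,5,6,9\}\in T_N$.

On the other hand, the high-density clusters of $f_N$ are the components of the sets $\{x\mid d_2(x)\le t\}$, and one that contains $0$ has $t\ge5$. Every point of $[0,13]$ lies between two consecutive observations at most 5 apart, so $d_2\le5$ on that interval. Any high-density cluster of $f_N$ that contains $0$ therefore also contains $13$. The discrepancy persists under small perturbations of the five observations.

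## REFERENCES

Balakrishnan, S., Narayanan, S., Rinaldo, A., Singh, A., and Wasserman, L. (2013). "Cluster trees on manifolds". arXiv:1307.6515.

Brito, M.R., Chávez, E.L., Quiroz, A.J., and Yukich, J.E. (1997). "Connectivity of the mutual k-nearest-neighbor graph in clustering and outlier detection". Statistics and Probability Letters, 35, 33-42.

Chaudhuri, K., and Dasgupta, S. (2010). "Rates of convergence for the cluster tree". Advances in Neural Information Processing Systems, 23, 343-351.

Chaudhuri, K., Dasgupta, S., Kpotufe, S., and von Luxburg, U. (2014). "Consistent procedures for cluster tree estimation and pruning". arXiv:1406.1546.

Devroye, L.P., and Wagner, T.J. (1977). "The strong uniform consistency of nearest neighbor density estimates". Annals of Statistics, 5, 536-540.

Hartigan, J.A. (1975). Clustering Algorithms. New York: John Wiley & Sons.

_____ (1981). "Consistency of single linkage for high-density clusters". Journal of the American Statistical Association, 76, 388-394.

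Hu, A.J., Green, A., and Tibshirani, R.J. (2022). "The Voronoigram: minimax estimation of bounded variation functions from scattered data". arXiv:2212.14514.

Kpotufe, S., and von Luxburg, U. (2011). "Pruning nearest neighbor cluster trees". Proceedings of the 28th International Conference on Machine Learning. arXiv:1105.0540.

Maier, M., Hein, M., and von Luxburg, U. (2009). "Optimal construction of k-nearest-neighbor graphs for identifying noisy clusters". Theoretical Computer Science, 410, 1749-1764.

Wong, M.A., and Lane, T. (1981). "A kth nearest neighbour clustering procedure". Working Paper 1213-81, Sloan School of Management, Massachusetts Institute of Technology.

_____ (1983). "A kth nearest neighbour clustering procedure". Journal of the Royal Statistical Society, Series B, 45, 362-368.

Zhao, P., and Lai, L. (2020). "Analysis of KNN density estimation". arXiv:2010.00438.
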